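# The Detection Boundary for Delayed Outlier Tests in Non-Stationary Time Series with Heavy-Tailed ARMA Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a single additive outlier must be to be detected, if the joint level of $n$ tests is bounded and each decision may wait for $D$ further observations. The mean is an unknown Lipschitz function. The errors form a causal, invertible ARMA process whose innovations have a symmetric, unimodal, log-Lipschitz density with power tails of index $\nu>4$. Without delay the boundary has order $n^{1/\nu}$, so the rate in the consistency result of Heinrichs, Bastian and Dette (2025) cannot be improved. If the errors have a moving average part, a delay of order $\sqrt{\log n}$ reduces the logarithm of the boundary to order $\sqrt{\log n}$, and the boundary becomes a sharp threshold. For MA(1) errors we find its exact constant and a Gaussian limit for the optimal power. The lower bounds hold even if the model is known. They are attained by one procedure that needs a clean training sample, but no knowledge of the mean, the ARMA model or the innovation density.

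**Keywords:** Outlier detection, Non-stationary time series, Heavy tails, Detection boundary, Decision delay

**MSC Class:** 62M10, 62G10, 62G32, 62L10

## 1 Introduction

When a sensor reports an extreme value, the reading may be faulty, or the monitored system may have received a real shock. If the noise is heavy-tailed, the two explanations are hard to separate at the moment the value arrives. A little later they look different, because a shock is passed on to the next observations and a faulty reading is not. Many applications can afford to wait for a few samples, so it is natural to ask what an immediate decision costs.

Heinrichs, Bastian and Dette (2025) study the model
$$X_i=\mu(i/n)+\varepsilon_i+c_i,\qquad i\in\mathbb N, \tag{1}$$
with a smooth mean $\mu$, stationary errors $\varepsilon_i$ and outliers $c_i$. Their test decides at time $i$ whether $c_i=0$, and it bounds the probability of a false alarm among $n$ successive decisions. By their Corollary 8(iii), it detects outliers of larger order than the constants that normalize the maximum of $n$ errors. For tail index $\nu$, this order is $n^{1/\nu}$. They compare their test with retrospective methods by simulation, and give no lower bound.

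In this paper we find the smallest detectable size $d_n^*$ of a single outlier for every delay $D$, from immediate ($D=0$) to retrospective ($D=\infty$). We assume ARMA$(p,q)$ errors with regular, symmetric power-tailed innovations (Assumption 2). Some cases are listed below, where the AR and MA coefficients are non-zero.

| Errors | Delay | Boundary |
|---|---|---|
| ARMA$(p,q)$ | $0$ | $d_n^*\asymp n^{1/\nu}$ |
| AR(1) | $D\ge1$ | $d_n^*\asymp n^{1/(2\nu+1)}$ |
| MA(1) | $D$ fixed | $d_n^*\asymp n^{1/((D+1)(\nu+1)-1)}$ |
| ARMA$(p,q)$, $q\ge1$ | $D\ge\sqrt{\log n}$ | $\log d_n^*\asymp\sqrt{\log n}$ |

For MA(1) errors with coefficient $\theta$, a delay of $D_n^*=\sqrt{2\log n/((\nu+1)\log(1/|\theta|))}$ is asymptotically as good as seeing the entire future. It gives the sharp threshold
$$d_n^*\sim\big(Ae^{H}|\theta|^{(\nu-1)/2}\big)^{1/(\nu+1)}\exp\sqrt{\frac{2\log(1/|\theta|)}{\nu+1}\log n}, \tag{2}$$
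where $A$ is the tail constant of the innovation density and $H$ is its entropy. An outlier can thus be detected reliably although $n^{1-o(1)}$ of the $n$ regular errors are expected to exceed it.

**Related Work** The distinction between additive outliers and outlying innovations is due to Fox (1972). An additive outlier leaves a trace in the residuals that is proportional to the autoregressive coefficients. This is the basis of the Gaussian likelihood ratio tests of Chang, Tiao and Chen (1988) and Chen and Liu (1993), and it is also our starting point. Yang and Sandberg (2026) study the effect of this trace on estimation. Fisch, Eckley and Fearnhead (2020) use later observations in a heavy-tailed particle filter to decide between the two types. We are not aware of earlier detection boundaries for this problem as a function of the delay.

The extremes of heavy-tailed linear processes were described by Davis and Resnick (1985). For finite moving averages, Resnick and Roy (2014) obtained the smaller polynomial scales on which a fixed number of innovations are large together. The scale (2) comes from a growing number of large innovations, which must also match a prescribed pattern.

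The closest result in spirit is that of Chandar, Tchamkerten and Wornell (2008). They locate a known pattern sent through a discrete memoryless channel, and their threshold compares a Kullback–Leibler divergence with the logarithm of the number of positions. In our problem the amplitude is unknown and diverges, and the pattern and the noise have to be learned.

Our lower bound uses the truncated mixture method (see Ingster and Suslina, 2003), and our test is a mixture likelihood ratio (Robbins, 1970). The Gaussian power curve is analogous to second-order coding theorems (Polyanskiy, Poor and Verdú, 2010). The filter is estimated by a long autoregression (Berk, 1974), fitted from differences as in Hall and Van Keilegom (2003).

## 2 Methodology

### 2.1 The General Testing Problem

We observe (1). The training sample $X_1,\dots,X_n$ is free of outliers, and we test $H_0^{(i)}:c_i=0$ for $i\in I_n=\{n+1,\dots,2n\}$. Write $\mathbb P_0$ if there is no outlier, and $\mathbb P_{i,c}$ if $c_i=c$ is the only one.

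Let $D=D_n\in\mathbb N_0\cup\{\infty\}$. A *detector with delay $D$* is a family $\varphi=(\varphi_i)_{i\in I_n}$ of possibly randomized decisions $\varphi_i\in\{0,1\}$, where $\varphi_i$ is based on $(X_j)_{1\le j\le i+D}$. It has *asymptotic level* $\alpha\in(0,1)$ if
$$\limsup_{n\to\infty}\mathbb P_0(\varphi_i=1\text{ for some }i\in I_n)\le\alpha .$$
Its power against outliers of size at least $d$ is
$$\beta_n(\varphi,d)=\inf_{i\in I_n}\ \inf_{|c|\ge d}\mathbb P_{i,c}(\varphi_i=1).$$
The function $\mu$ and the error process are fixed as $n\to\infty$. The sequence of delays is arbitrary.

### 2.2 Mathematical Preliminaries

**Assumption 1** The function $\mu$ is Lipschitz continuous on $[0,3]$.

**Assumption 2**

(i) The errors are the stationary solution of $\Phi(B)\varepsilon_i=\Theta(B)\eta_i$, where $B$ is the backshift operator. The polynomials $\Phi$ and $\Theta$ have exact degrees $p,q\ge0$, constant term $1$, no common zero, and no zero in the closed unit disc.

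(ii) The innovations $\eta_i$ are i.i.d. with a positive, symmetric density $f$ that is non-increasing on $[0,\infty)$. The function $\log f$ is Lipschitz continuous, and for some $\nu>4$ and $A,\rho>0$,
$$f(x)=A|x|^{-\nu-1}\big(1+O(|x|^{-\rho})\big),\qquad |x|\to\infty .$$

**Remark 3** Student's $t_\nu$ distribution with $\nu>4$ satisfies (ii). The errors are geometrically mixing (Mokkadem, 1988), and their maxima have a Fréchet limit on the scale $n^{1/\nu}$ (Davis and Resnick, 1985). For $\nu>10$ they therefore satisfy Assumption 3 of Heinrichs et al. (2025).

Write $\Phi(z)/\Theta(z)=\sum_{k\ge0}\pi_kz^k$, so that $\pi_0=1$ and $\eta_i=\sum_k\pi_k\varepsilon_{i-k}$. An outlier $c$ at time $i$ has the same effect as adding $c\pi_k$ to $\eta_{i+k}$ for all $k\ge0$. The information about it that is available after $D$ steps is
$$K_n(c)=\sum_{k=0}^{D}\kappa(c\pi_k),\qquad \kappa(u)=\mathbb E\log\frac{f(\eta_0)}{f(\eta_0+u)} .$$
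We define $d_n^*$ as the smallest solution $d\ge1$ of
$$K_n(d)=\log n+\log d. \tag{3}$$
It exists for large $n$, by Proposition 10. The term $\log n$ accounts for the unknown position of the outlier and $\log d$ for its unknown size. The width of the transition around $d_n^*$ is governed by
$$w_n=\begin{cases}1,&q=0,\\ \min\{D+1,\sqrt{\log n}\},&q\ge1.\end{cases}$$

### 2.3 Decision Rule and Detection Boundary

The following detector uses only $n$, $D$, $\alpha$ and the data. Put
$$m=\lceil\log^2n\rceil,\quad N=\min\{D,m\},\quad b=\lceil n^{2/3}\rceil,\quad T=n^{1/4},\quad y=e^{\sqrt{\log n}} .$$

1. *Filter.* For $0\le j\le m$, let
$$\hat v(j)=\frac1{2(n-j)}\sum_{i=j+1}^n(X_i-X_{i-j})^2,\qquad \hat\gamma(\pm j)=\hat v(m)-\hat v(j).$$
Set $\hat\pi_0=1$ and $\hat\pi_k=0$ for $k>m$, and solve $\sum_{k=0}^m\hat\pi_k\hat\gamma(j-k)=0$, $j=1,\dots,m$.

2. *Residuals.* Let $Z_i=\sum_{k=0}^m\hat\pi_kX_{i-k}$ and $Y_{i,k}=Z_{i+k}-\operatorname{median}(Z_{i-b},\dots,Z_{i-1})$.

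3. *Density.* For $|x|\le y$, let $\hat f(x)$ be $y/2$ times the fraction of indices $n/2<i\le n$ with $|Y_{i,0}-x|\le1/y$. For $|x|>y$, let $\hat f(x)=\hat f(y)(|x|/y)^{-\hat\lambda}$, where $\hat\lambda=\log_2\{\hat f(y/2)/\hat f(y)\}$.

4. *Scale.* Let $\hat d\ge1$ solve $\hat\lambda\sum_{k=0}^N\log_+(d|\hat\pi_k|)=\log(nd)$.

The detector $\hat\varphi$ rejects $H_0^{(i)}$ if $|Y_{i,0}|>T$ or
$$\hat L_i=\int_{-3T}^{3T}\prod_{k=0}^N\frac{\hat f(Y_{i,k}-s\hat\pi_k)}{\hat f(Y_{i,k})}\ \frac{\hat d}{2(\hat d+|s|)^2}\,ds>\frac n\alpha . \tag{4}$$
If an estimator is not uniquely defined or $\hat f$ has a zero, nothing is rejected and we set $\hat d=1$.

**Theorem 4** Let Assumptions 1 and 2 hold, let $D=D_n$ be arbitrary, and let $t_n\to\infty$.

(i) Every detector $\varphi$ with delay $D$ and asymptotic level $\alpha$ satisfies
$$\limsup_{n\to\infty}\beta_n\big(\varphi,\ d_n^*e^{-t_n/\sqrt{w_n}}\big)\le\alpha,$$
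even if it is constructed with knowledge of $\mu,\Phi,\Theta$ and $f$.

(ii) The detector $\hat\varphi$ has delay at most $D$ and asymptotic level $\alpha$, and
$$\lim_{n\to\infty}\beta_n\big(\hat\varphi,\ d_n^*e^{t_n/\sqrt{w_n}}\big)=1 .$$

Thus $d_n^*$ always gives the order of the boundary. If $q\ge1$ and $D_n\to\infty$, the threshold is sharp. For every fixed $\epsilon\in(0,1)$, outliers of size $(1+\epsilon)d_n^*$ are then detected with probability tending to one, while at $(1-\epsilon)d_n^*$ the worst-case power is asymptotically at most the level.

**Remark 5** The decision $\hat\varphi_i$ involves only the training sample and $X_{i-b-m},\dots,X_{i+N}$. Its power is therefore unaffected by further outliers elsewhere. As in Heinrichs et al. (2025), the level refers to data without outliers, and we make no claim about false alarms next to a true outlier.

Some restriction on neighbouring outliers is necessary. With MA(1) errors, the adjacent pair $(c,\theta c)$ merely adds $c$ to one innovation, so it leaves no trace to wait for.

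## 3 Results for Specific Error Processes

We now solve (3), first up to order and then exactly.

**Corollary 6** Let Assumption 2 hold, and let $s_D=\#\{0\le k\le D:\pi_k\ne0\}$.

(i) If $D$ is fixed and finite, or if $q=0$, then $d_n^*\asymp n^{1/((\nu+1)s_D-1)}$. In particular, $d_n^*\asymp n^{1/\nu}$ for $D=0$.

(ii) If $q\ge1$, then $\log d_n^*\asymp\dfrac{\log n}{D+1}+\sqrt{\log n}$.

Consequently, $d_n^*=n^{o(1)}$ if and only if $q\ge1$ and $D_n\to\infty$.

For the next result, let $H=-\mathbb E\log f(\eta_0)$ and $\sigma^2=\operatorname{Var}(\log f(\eta_0))$. Denote the standard normal distribution function by $\mathcal N$.

**Theorem 7** Let Assumptions 1 and 2 hold with $\varepsilon_i=\eta_i+\theta\eta_{i-1}$ and $0<|\theta|<1$. Put
$$\lambda=\nu+1,\qquad \ell=\log(1/|\theta|),\qquad h=H+\log A,\qquad D_n^*=\sqrt{2\log n/(\lambda\ell)}.$$

(i) If $D\ge D_n^*$, then (2) holds with relative error $O(1/D_n^*)$. If $D<D_n^*$, then
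$$\log d_n^*=\frac{\log n+(D+1)h+\lambda\ell D(D+1)/2}{\lambda(D+1)-1}+O\Big(\frac1{D+1}\Big).$$

(ii) Let $D\ge D_n^*$, $z\in\mathbb R$ and $d_n=d_n^*\exp\{z\sigma/(\lambda\sqrt{D_n^*})\}$. Then every detector $\varphi$ with delay $D$ and asymptotic level $\alpha$ satisfies
$$\limsup_{n\to\infty}\beta_n(\varphi,d_n)\le\alpha+(1-\alpha)\mathcal N(z),$$
while $\liminf_{n\to\infty}\beta_n(\hat\varphi,d_n)\ge\mathcal N(z)$.

**Remark 8**

1. The critical delay is $D_n^*$. By (i), a delay $D\sim\tau D_n^*$ with $0<\tau<1$ multiplies $\log d_n^*$ asymptotically by $(\tau+1/\tau)/2>1$. The critical delay grows very slowly. For $\theta=1/2$, $\nu=5$ and the $4\,320\,000$ daily readings in the motivating example of Heinrichs et al. (2025), the formula gives $D_n^*\approx2.7$. This is an illustration and not a finite-sample guarantee.

2. The upper bound in (ii) cannot be lowered. Run $\hat\varphi$ at level $\alpha'<\alpha$, and independently reject all hypotheses with probability $a=(\alpha-\alpha')/(1-\alpha')$. This detector has asymptotic level $\alpha$ and limiting power at least $a+(1-a)\mathcal N(z)$, and $a\to\alpha$ as $\alpha'\to0$.

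## 4 Proofs

Throughout, $n$ is large. The constants $C,\delta>0$ may change from line to line, but do not depend on $n$, $D$, $i$ or $c$. We write $g=\log f$, $\lambda=\nu+1$, $h=H+\log A$ and $x_n=\log d_n^*$, and we assume without loss of generality that $\rho\le1/2$. Assumption 2(i) gives $|\pi_k|\le Ce^{-\delta k}$. The log-likelihood ratio
$$\Lambda_n(c)=\sum_{k=0}^D\{g(\eta_k)-g(\eta_k+c\pi_k)\}$$
has mean $K_n(c)$. By symmetry, its law depends on $c$ only through $|c|$.

The main results follow from four auxiliary statements, which hold under Assumptions 1 and 2 and are proved in Sections 4.4–4.6. The first two do not involve $\mu$.

**Lemma 9** The function $\kappa$ is non-negative and non-decreasing in $|u|$. For $u\neq0$, the variable $\xi(u)=g(\eta_0)-g(\eta_0+u)$ satisfies $|\xi(u)|\le C|u|$ and
$$\big\|\xi(u)-g(\eta_0)-\lambda\log|u|+\log A\big\|_{L^2}\le C|u|^{-\rho}. \tag{5}$$
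In particular,
$$\kappa(u)=\lambda\log|u|-h+O(|u|^{-\rho}), \tag{6}$$
$$\big|\kappa(u)-\lambda\log_+|u|\big|+\operatorname{Var}\xi(u)\le C\min\{1,|u|\}. \tag{7}$$

**Proposition 10** The number $d_n^*$ exists, and the following holds.

(i) Let $G_n(x)=\lambda\sum_{k=0}^D\log_+(e^x|\pi_k|)-x$. The equation $G_n(x)=\log n$ has a unique root $\bar x_n\ge0$. Moreover, $|x_n-\bar x_n|\le C$ and $x_n\asymp(\log n)/w_n$. If $q\ge1$, then $\min\{D+1,x_n\}\asymp w_n$.

(ii) There are numbers $S_n\ge\max\{1,\delta w_n\}$ such that
$$K_n(c')-K_n(c)\ge\lambda S_n\log(c'/c)-1\qquad\text{for all }c'\ge c\ge\sqrt{d_n^*}.$$

(iii) For all $c$, $\operatorname{Var}\Lambda_n(c)\le C\{w_n+\log_+(|c|/d_n^*)\}$.

**Proposition 11** Let $\sqrt{d_n^*}\le d_n\le2d_n^*$ and $r_n\to\infty$, and put
$$p_n=\sup_{d_n\le c\le d_n(1+1/w_n)}\mathbb P\big(\Lambda_n(c)>\log(nd_n)-2\log w_n-r_n\big).$$
Every detector with delay $D$ and asymptotic level $\alpha$ satisfies $\beta_n(\varphi,d_n)\le\alpha+(1-\alpha)p_n+o(1)$.

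**Proposition 12** The detector $\hat\varphi$ has asymptotic level $\alpha$. Uniformly in $i\in I_n$ and $|c|\ge d_n^*/2$,
$$\mathbb P_{i,c}(\hat\varphi_i=0)\le\mathbb P\big(\Lambda_n(c)\le\log(nd_n^*)+2\log(|c|/d_n^*)+C\big)+o(1).$$

### 4.1 Proof of Theorem 4

(i) The power $\beta_n(\varphi,d)$ is non-decreasing in $d$, and $x_n\to\infty$. We may therefore assume $t_n\le x_n/2$, so that $d_n=d_n^*e^{-t_n/\sqrt{w_n}}\ge\sqrt{d_n^*}$.

Let $d_n\le c\le d_n(1+1/w_n)$ and $s=\log(d_n^*/c)$. Then $s\ge(t_n-1)/\sqrt{w_n}$ and $\log(nd_n)\ge\log(nd_n^*)-s-1$. By (3) and Proposition 10(ii),
$$\log(nd_n)-K_n(c)\ge(\lambda S_n-1)s-2\ge\delta t_n\sqrt{w_n}.$$
Take $r_n=\sqrt{t_n}$, so that $2\log w_n+r_n=o(t_n\sqrt{w_n})$. Since $\operatorname{Var}\Lambda_n(c)\le Cw_n$, Chebyshev's inequality gives $p_n=O(t_n^{-2})$. The claim follows from Proposition 11.

(ii) Let $|c|=d_n^*e^s$ with $s\ge t_n/\sqrt{w_n}$. Then $w_ns\ge t_n\to\infty$, and Proposition 10(ii) yields
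$$K_n(c)-\log(nd_n^*)-2s-C\ge(\lambda S_n-2)s-C-1\ge\delta w_ns .$$
By Propositions 12 and 10(iii) and Chebyshev's inequality,
$$\mathbb P_{i,c}(\hat\varphi_i=0)\le\frac{C(w_n+s)}{w_n^2s^2}+o(1)\le C\big(t_n^{-2}+t_n^{-1}\big)+o(1),$$
uniformly in $i$ and $c$. The statement on the level is part of Proposition 12. ∎

### 4.2 Proof of Corollary 6

In case (i), only boundedly many coefficients enter $G_n$. Hence $G_n(x)=(\lambda s_D-1)x+O(1)$ for $x\ge0$, and the claim follows from $|x_n-\bar x_n|\le C$. Part (ii) and the last statement follow from $x_n\asymp(\log n)/w_n$. ∎

### 4.3 Proof of Theorem 7

(i) Here $|\pi_k|=e^{-\ell k}$. First let $D=\infty$ and $x\ge0$. Apply (6) for $k\le x/\ell$, and $\kappa(u)\le C|u|$ for $k>x/\ell$. The error terms form two geometric series, so
$$K_n(e^x)=\sum_{k=0}^{\lfloor x/\ell\rfloor}\{\lambda(x-\ell k)-h\}+O(1)=\frac{\lambda x^2}{2\ell}+\Big(\frac\lambda2-\frac h\ell\Big)x+O(1). \tag{8}$$
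For $D\ge D_n^*$, the terms with $k>D$ sum to at most $Ce^{x-\ell D_n^*}$. Thus (8) remains valid on $0\le x\le\ell D_n^*+C'$, for any fixed $C'$.

Put $x_0=\{h-\ell(\nu-1)/2\}/\lambda$. Completing the square gives, on this range,
$$K_n(e^x)-x-\log n=\frac\lambda{2\ell}\big\{(x-x_0)^2-(\ell D_n^*)^2\big\}+O(1).$$
The smallest root is therefore $x_n=\ell D_n^*+x_0+O(1/D_n^*)$, which is (2).

Now let $D<D_n^*$. Since $\kappa\ge0$, reducing the delay can only increase $d_n^*$. Hence $x_n\ge\ell D_n^*-C\ge\ell D-C$. Summing (6) over $k\le D$ gives
$$\log n+x_n=(D+1)(\lambda x_n-h)-\lambda\ell D(D+1)/2+O(1),$$
and it remains to solve for $x_n$.

(ii) Let $z_n\to z'\in\mathbb R$ and $c=d_n^*\exp\{z_n\sigma/(\lambda\sqrt{D_n^*})\}$. By (3) and (8),
$$K_n(c)=\log(nd_n^*)+z_n\sigma\sqrt{D_n^*}+O(1).$$
Moreover, $|c\pi_k|\asymp e^{\ell(D_n^*-k)}$. Using (5) for $k\le D_n^*$ and $|\xi(u)|\le C|u|$ for $k>D_n^*$, we get
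$$\Big\|\Lambda_n(c)-K_n(c)-\sum_{0\le k\le D_n^*}\{g(\eta_k)+H\}\Big\|_{L^2}\le C .$$
Since $0<\sigma<\infty$, the central limit theorem shows that
$$\frac{\Lambda_n(c)-\log(nd_n^*)}{\sigma\sqrt{D_n^*}} \tag{9}$$
is asymptotically normal with mean $z'$ and variance $1$.

Apply Proposition 11 with $r_n=\log D_n^*$. As $w_n\asymp D_n^*$, every sequence $c$ in the range defining $p_n$ has $z_n\to z$. Thus $p_n\to\mathcal N(z)$, which proves the first claim.

For the second claim, take any sequence with $|c|\ge d_n$, and define $z_n\ge z$ from $|c|$ as above. Along a subsequence, $z_n\to z'\in[z,\infty]$. If $z'<\infty$, Proposition 12 and (9) show that the limiting power is at least $\mathcal N(z')\ge\mathcal N(z)$. If $z'=\infty$, the power tends to one by Theorem 4(ii). ∎

### 4.4 The Kullback–Leibler Divergence

**Proof of Lemma 9.** The function $-g$ is non-decreasing in $|x|$. Since $f$ is symmetric and unimodal, $\mathbb P(|\eta_0+u|>r)$ is non-decreasing in $|u|$ for every $r$. So $\kappa$ is non-decreasing in $|u|$, and $\kappa(0)=0$. The bound $|\xi(u)|\le C|u|$ is the Lipschitz property of $g$, and it implies (5) for $|u|\le4$.

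Let $|u|>4$. The variable in (5) equals
$$\Delta=\log A-\lambda\log|u|-g(\eta_0+u).$$
On $\{|\eta_0|\le|u|^{1/2}\}$, the tail expansion of $f$ gives $|\Delta|\le C|u|^{-\rho}$. In general, $g(x)+\lambda\log(1+|x|)$ is bounded, and
$$\big|\log(1+|\eta_0+u|)-\log(1+|u|)\big|\le\log(1+|\eta_0|).$$
Hence $|\Delta|\le C(1+|\eta_0|)$, and
$$\mathbb E\big[\Delta^2\,1\{|\eta_0|>|u|^{1/2}\}\big]\le C\,\mathbb E\big[(1+|\eta_0|)^2\eta_0^2\big]/|u|\le C/|u|.$$
This proves (5), and (6) follows by taking expectations. For (7), use (5) if $|u|\ge1$ and the Lipschitz bound otherwise. ∎

**Proof of Proposition 10.** Let $S(x)=\#\{0\le k\le D:|\pi_k|\ge e^{-x}\}$. Put $\omega(x)=1$ if $q=0$, and $\omega(x)=\min\{D+1,x\}$ if $q\ge1$. We first show that, for $x\ge1$,
$$\delta\,\omega(x)\le S(x)\le\sum_{k=0}^D\min\{1,e^x|\pi_k|\}\le C\omega(x). \tag{10}$$
This is clear for $q=0$. For $q\ge1$, the upper bound follows from the geometric decay of $\pi_k$.

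For the lower bound, let $V_k=(\pi_k,\dots,\pi_{k-q+1})^\top$, with $\pi_k=0$ for $k<0$. Comparing coefficients in $\Theta(z)\sum_k\pi_kz^k=\Phi(z)$ gives $V_k=MV_{k-1}$ for $k>p$. The companion matrix $M$ is invertible because $\Theta$ has exact degree $q$. Also $V_p\ne0$, since otherwise $\Phi/\Theta$ would be a polynomial. Hence $\|V_k\|_\infty\ge e^{-Ck}$ for $k>p$.

Counting disjoint groups of $q$ consecutive indices now yields $S(x)\ge\delta\min\{D+1,x\}-C$. Together with $S(x)\ge1$, this proves (10).

(i) We have
$$G_n(x)=G_n(0)+\int_0^x(\lambda S(t)-1)\,dt,$$
where $0\le G_n(0)\le C$ and $\lambda S-1\ge\nu S\ge\nu$. So $\bar x_n$ exists and is unique, and $G_n(x)\asymp x\omega(x)$ for $x\ge2$. It follows that $\bar x_n\asymp(\log n)/w_n$ and $\omega(\bar x_n)\asymp w_n$.

By (7) and (10),
$$|K_n(e^x)-x-G_n(x)|\le C\omega(x),\qquad x\ge1. \tag{11}$$
The function $K_n$ is continuous and $K_n\le C$ on $[1,e]$. Thus $x_n$ exists and tends to infinity. By (11), $|G_n(x_n)-G_n(\bar x_n)|\le C\omega(x_n)$. On the upper half of the interval between $x_n$ and $\bar x_n$, the slope of $G_n$ is at least $\delta\omega(x_n/2)\ge\delta\omega(x_n)/2$. Therefore $|x_n-\bar x_n|\le C$, and the remaining claims follow.

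(ii) Let $S_n=S(x_n/4)$. By (10) and (i), $S_n\ge\max\{1,\delta w_n\}$. Each index counted by $S_n$ satisfies $|c\pi_k|\ge e^{x_n/4}$. By (6), these indices contribute at least $\lambda S_n\log(c'/c)-Cx_ne^{-\rho x_n/4}$ to $K_n(c')-K_n(c)$. The other contributions are non-negative, because $\kappa$ is monotone.

(iii) Put $s=\log_+(|c|/d_n^*)$. By independence, (7) and (10), the variance is at most $C\omega(x_n+s)\le C(w_n+s)$. ∎

### 4.5 Proof of Proposition 11

*Reduction to independent blocks.* Put $c_j=0$ for $j\le0$, and let $W_j=\sum_k\pi_k(\varepsilon_{j-k}+c_{j-k})$ for $j\in\mathbb Z$. Since $\mu$ is fixed and $\Theta/\Phi$ is a causal filter, $\varphi_i$ is a function of $(W_j)_{j\le i+D}$ and the randomization. Under $\mathbb P_0$ we have $W_j=\eta_j$. Under $\mathbb P_{i,c}$, the coordinate $W_{i+k}$ is shifted by $c\pi_k$ for each $k\ge0$.

Let $N_0=\min\{D,p\}$ if $q=0$, and $N_0=\min\{D,\lceil C_0x_n\rceil\}$ otherwise. For a sufficiently large constant $C_0$, Proposition 10(i) gives
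$$N_0+1\le Cw_n,\qquad d_n^*\sum_{N_0<k\le D}|\pi_k|\to0. \tag{12}$$
Let $Q_{i,c}$ be the law under which only $W_i,\dots,W_{i+N_0}$ are shifted, and let $R$ be the event that some hypothesis is rejected. As $|f'|\le Cf$ almost everywhere, a shift by $u$ changes $f$ by at most $C|u|$ in total variation. By (12), uniformly in $i$ and $|c|\le4d_n^*$,
$$\mathbb P_{i,c}(\varphi_i=1)\le Q_{i,c}(\varphi_i=1)+o(1)\le Q_{i,c}(R)+o(1).$$

Let $Q_i$ be the mixture of $Q_{i,c}$ with $c$ uniform on $[d_n,d_n(1+1/w_n)]$. Choose $J=\lfloor n/(N_0+1)\rfloor\ge\delta n/w_n$ indices $i_1,\dots,i_J\in I_n$ with spacing $N_0+1$. The likelihood ratios $L_j=dQ_{i_j}/d\mathbb P_0$ are i.i.d. under $\mathbb P_0$, and
$$\beta_n(\varphi,d_n)\le\mathbb E_0\Big[1_R\,\frac1J\sum_{j=1}^JL_j\Big]+o(1).$$

*Truncation.* Put $e_n=e^{-r_n/3}$ and $\tau_n=Q_{i_1}(L_1>e_nJ)$. Under $\mathbb P_0$, the average of the variables $L_j1\{L_j\le e_nJ\}$ has mean $1-\tau_n$ and variance at most $e_n$. The remaining part of the average has mean $\tau_n$. Therefore
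$$\beta_n(\varphi,d_n)\le\tau_n+(1-\tau_n)\mathbb P_0(R)+\sqrt{e_n}+o(1)\le\alpha+(1-\alpha)\tau_n+o(1).$$

*The cost of the unknown size.* It remains to show that $\tau_n\le p_n+o(1)$. Relabel the innovations of the first block as $\eta_0,\dots,\eta_{N_0}$. Under $Q_{i_1,c}$,
$$L_1=\frac{w_n}{d_n}\int_{d_n}^{d_n(1+1/w_n)}\prod_{k=0}^{N_0}\frac{f(\eta_k+(c-s)\pi_k)}{f(\eta_k+c\pi_k)}\,ds\le\frac{w_n}{d_n}\,e^{\Lambda_n(c)+o(1)}\,U,$$
where
$$U=\int_{\mathbb R}\prod_{k=0}^{N_0}\frac{f(\eta_k+t\pi_k)}{f(\eta_k)}\,dt .$$
The $o(1)$ is deterministic and accounts for the terms with $N_0<k\le D$, by (12).

Each factor of the integrand of $U$ with $k\ge1$ has mean one, and $\pi_0=1$. Hence $\mathbb E[U\mid\eta_0]=1/f(\eta_0)$, and
$$\mathbb P(U>1/e_n)\le\mathbb E\min\{1,e_n/f(\eta_0)\}\to0 .$$
If $U\le1/e_n$ and $L_1>e_nJ$, then
$$\Lambda_n(c)>\log(nd_n)-2\log w_n-\tfrac23r_n-C>\log(nd_n)-2\log w_n-r_n .$$
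Averaging over $c$ gives $\tau_n\le p_n+o(1)$. ∎

### 4.6 Estimation and Proof of Proposition 12

*The filter.* Let $\gamma$ be the autocovariance function of the errors. For a linear process $\zeta_i=\sum_ka_k\eta_{i-k}$ with autocovariances $\gamma_\zeta$,
$$\operatorname{Cov}(\zeta_0^2,\zeta_l^2)=2\gamma_\zeta(l)^2+\operatorname{cum}_4(\eta_0)\sum_ka_k^2a_{k+l}^2 .$$
The absolute values of these covariances sum to at most $C(\sum_k|a_k|)^4$. Applied to $\zeta_i=\varepsilon_i-\varepsilon_{i-j}$, this shows that $\hat v(j)$, computed from the errors alone, has mean $\gamma(0)-\gamma(j)$ and variance at most $C/n$.

By Assumption 1, the mean function changes $\hat v(j)$ by $O_{\mathbb P}(m/n)$, uniformly in $j\le m$. Further, $\gamma(m)$ and $\sum_{k>m}|\pi_k|$ decay faster than any power of $n$. Thus
$$\max_{j\le m}|\hat\gamma(j)-\gamma(j)|=O_{\mathbb P}(\sqrt{m/n}).$$

The spectral density of the errors is bounded away from zero, and hence so are the eigenvalues of $(\gamma(j-k))_{j,k=1}^m$. With probability tending to one, the same holds for $(\hat\gamma(j-k))_{j,k=1}^m$. For $j\ge1$ we have $\sum_{k\ge0}\pi_k\gamma(j-k)=\operatorname{Cov}(\eta_0,\varepsilon_{-j})=0$. So $(\pi_k)_{k\le m}$ satisfies each equation of step 1 up to a uniform error $O_{\mathbb P}(\sqrt{m/n})$. It follows that $\|\hat\pi-\pi\|_1=O_{\mathbb P}(m^{3/2}n^{-1/2})$.

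*A good event.* Let $E_n$ be the event on which the following holds.

(a) $\hat\pi$ is uniquely defined and $\|\hat\pi-\pi\|_1\le n^{-9/20}$.

(b) For $1\le j\le3n$, we have $|\varepsilon_j|+|\eta_j|\le T/2$ and $|\sum_{k>m}\pi_k\varepsilon_{j-k}|\le1/n$.

(c) For $n/2<i\le2n$, we have $|\operatorname{median}(\eta_{i-b},\dots,\eta_{i-1})|\le n^{-1/5}$.

(d) The empirical distribution function of $(\eta_i)_{n/2<i\le n}$ is uniformly within $n^{-1/5}$ of the true one.

This event does not depend on outliers in $I_n$, and $\mathbb P(E_n)\to1$. Indeed, (a) was just shown. Part (b) follows from Markov's inequality, since a moment of order greater than four exists. By Hoeffding's inequality, (c) fails with probability at most $Cn\exp(-\delta bn^{-2/5})$. Part (d) follows from the Dvoretzky–Kiefer–Wolfowitz inequality. All approximations below hold on $E_n$ with deterministic constants.

*The residuals.* By (a) and (b), for $m<j\le 3n$,
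$$Z_j=\sum_k\hat\pi_k\mu\Big(\frac{j-k}n\Big)+\eta_j+\sum_k\hat\pi_kc_{j-k}+O(n^{-1/5}).$$
The first sum varies by $O(n^{-1/3})$ over $i-b\le j\le i+m$. The median is monotone and shift equivariant. Hence (c) gives, under $\mathbb P_{i,c}$,
$$Y_{i,k}=\eta_{i+k}+c\hat\pi_k+O(n^{-1/5}),\qquad0\le k\le N. \tag{13}$$
The same holds with $c=0$ under $\mathbb P_0$, and for the training residuals $Y_{i,0}$ of step 3.

*The density.* By (13), (d) and the boundedness of $f$, the fraction of training residuals in any interval is within $Cn^{-1/5}$ of its probability under $f$. Since $g$ is Lipschitz continuous,
$$\hat f(x)=f(x)\{1+O(1/y)\}+O(yn^{-1/5}),\qquad|x|\le y.$$
On this range $f(x)\ge\delta y^{-\lambda}$, and $y^{\lambda+2}n^{-1/5}\to0$. Thus $\hat f/f=1+O(1/y)$ on $[-y,y]$. The tail expansion of $f$ now gives $\hat\lambda-\lambda=O(y^{-\rho})$ and
$$\sup_{|x|\le n}|\log\hat f(x)-g(x)|\le Cy^{-\rho}\log n. \tag{14}$$

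*The scale.* Let $\hat G_n$ be $G_n$ with $\hat\lambda,\hat\pi$ in place of $\lambda,\pi$. Both functions have slope at least one on $[0,\infty)$. On $[0,\log T]$,
$$|\hat G_n-G_n|\le Cy^{-\rho}\log^2n+CT\|\hat\pi-\pi\|_1=o(1).$$
Since $G_n(x)\ge\nu x$, we have $\bar x_n\le(\log n)/\nu\le\log T-1$. So $\hat d$ is uniquely defined and $|\log\hat d-\bar x_n|\le1$. By Proposition 10(i), $\hat d\asymp d_n^*$.

*The statistic.* Define
$$L_i(c)=\int_{-3T}^{3T}\prod_{k=0}^N\frac{f(\eta_{i+k}+(c-s)\pi_k)}{f(\eta_{i+k}+c\pi_k)}\ \frac{\hat d}{2(\hat d+|s|)^2}\,ds .$$
Let $|c|\le2T$. By (a), (b) and (13), every argument of $\hat f$ in (4) is $O(T)$ and lies within $Cn^{-1/5}$ of the corresponding argument of $f$ in $L_i(c)$. Therefore (14) gives
$$|\log\hat L_i-\log L_i(c)|\le Cm\big(y^{-\rho}\log n+n^{-1/5}\big)=o(1). \tag{15}$$

*Level.* Under $\mathbb P_0$, no $|Y_{i,0}|$ exceeds $T$ on $E_n$. The estimator $\hat d$ depends only on the training sample, so it is independent of $(\eta_j)_{j>n}$. The weight function in (4) is a probability density on $\mathbb R$, and hence $\mathbb EL_i(0)\le1$. By (15) and Markov's inequality, the probability of any rejection is at most
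$$\mathbb P(E_n^c)+\sum_{i\in I_n}\mathbb P\big(L_i(0)>e^{-o(1)}n/\alpha\big)\le\alpha+o(1).$$

*Power.* If $|c|>2T$, then (b) and (13) give $|Y_{i,0}|>T$ on $E_n$, so $H_0^{(i)}$ is rejected.

Now let $d_n^*/2\le|c|\le2T$, and restrict the integral $L_i(c)$ to $|s-c|\le1$. There the weight function is at least $\delta d_n^*/c^2$, and the logarithm of the product is at least
$$\sum_{k=0}^N\{g(\eta_{i+k})-g(\eta_{i+k}+c\pi_k)\}-C\|\pi\|_1 .$$
Extending this sum to $k\le D$ changes it by at most $CT\sum_{k>m}|\pi_k|=o(1)$. The extended sum has the law of $\Lambda_n(c)$. By (15), rule (4) rejects on $E_n$ whenever this sum exceeds
$$\log(n/\alpha)+\log(c^2/d_n^*)+C .$$
As $\log(nc^2/d_n^*)=\log(nd_n^*)+2\log(|c|/d_n^*)$, the proposition follows. ∎
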